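# The Sum Capacity of Cyclically Symmetric Deterministic Wyner Channels for All Gains and All Numbers of Users

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the binary linear deterministic interference channel with $K\ge3$ user pairs on a ring, where each receiver hears its own sender and the two neighboring senders. For cyclically symmetric gains, Bandemer, Vazquez-Vilar and El Gamal found the sum capacity on part of the parameter plane. We give it in closed form on the whole plane, for every $K$. It has infinitely many linear pieces, and it can depend on $K$ only along an explicit family of lines. For the standard model, in which a sender may use every bit level that some receiver hears, we also find the capacity region of the ring with arbitrary gains, provided that $K$ is even or the clockwise and counterclockwise cross gains have different sums.**

## I. Introduction

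The linear deterministic model [2] replaces channel gains by bit shifts. For two user pairs, its capacity region is known [3] and approximates that of the Gaussian interference channel [4]. For $K$ pairs, solved cases include equal cross gains [5], many-to-one and one-to-many channels [6], and symmetric injective channels, where the combined interference determines each of its terms [7]. The Gaussian ring with one interferer per receiver is studied in [8], and an inner bound for three-pair deterministic channels is given in [9].

The closest work to ours is that of Bandemer, Vazquez-Vilar and El Gamal [1]. They consider the Wyner ring with two interferers of relative strengths $\alpha\in[1,2]$ and $\beta\in[0,1]$. With $\mathcal V(x)=(1+|x-1|)/2$, they show that the normalized symmetric capacity is
$$\min\{1,\mathcal V(\alpha),\mathcal V(\beta),\mathcal V(2\beta),\mathcal V(\alpha-\beta)\}$$
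if $\alpha\ge2\beta$ or $\alpha\ge1+\beta/2$. We know of no published solution for the rest of the rectangle, their region "X".

We determine the sum capacity for all $\alpha,\beta\ge0$ and all $K\ge3$. The converse comes from an outer bound for arbitrary $K$-pair shift channels, which we show to be the capacity region for two large classes.

Several ingredients have precedents. Our pipe graph is a bit-level version of Jafar's alignment graph [10]. Our return paths correspond to his internal conflicts, and the ratio $\mu/(2\mu+1)$ below also appears in his single-level problem. Alignment along chains is used in [11], [12], generic mixing of bit levels in [13], and sumset inequalities in interference channel converses in [14].

## II. Channel definition

A *shift channel* has integer gains $N_{kj}\ge0$ from sender $j$ to receiver $k$. Let $q=\max N_{kj}$. Sender $j$ has a binary *input pipe* $(j,y)$ at each integer level $y$ with $N_{jj}-\max_kN_{kj}<y\le N_{jj}$. Receiver $k$ has *output pipes* $(k,l)$, $1\le l\le q$, and observes
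$$Y_k[l]=\sum_jX_j[l+N_{jj}-N_{kj}]\pmod 2,\tag{1}$$
where $X_j[y]=0$ for $y>N_{jj}$. Codes for independent messages and the capacity region $\mathcal C$ are defined as usual.

Input pipes at levels $y\le0$ are *hidden* from their own receiver. With *full inputs*, as in [2], they may be used. With *short inputs*, as in [1], they are fixed to zero.

A *Wyner ring* has $K\ge3$ and $N_{kj}=0$ unless $j-k\in\{0,\pm1\}$ modulo $K$. The *symmetric ring* has
$$N_{kk}=N\ge1,\qquad N_{k,k+1}=A=\alpha N,\qquad N_{k,k-1}=B=\beta N.$$
By reflection we assume $\alpha\ge\beta$. Its sum capacity is $KR_{\rm sym}$, where $R_{\rm sym}=Nd_{\rm sym}$ is the largest common rate. Put
$$a=A-N,\qquad b=N-B,\qquad c=a+b,\qquad s=(N-A)^+,$$
so that $Y_k[l]=X_k[l]+X_{k+1}[l-a]+X_{k-1}[l+b]$. Let $\|x\|$ be the distance from $x$ to $c\mathbb Z$, and let
$$\mathcal V^*(x)=\min_{m\in\mathbb Z}\mathcal V\big(x+m(\alpha-\beta)\big).$$

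The *pipe graph* of a shift channel joins each output pipe $(k,l)$ to the input pipes of senders $j\ne k$ that appear in (1). A *return path* is a simple path from input pipe $(k,l)$ to output pipe $(k,l)$.

*Remark 1:* In the symmetric ring, the component of input $(j,y)$ consists of inputs of the form $(j-2i,\,y+ic)$ and outputs of the form $(j-2i-1,\,y+ic+a)$. A return path therefore requires $a=-ic$ and $K\mid 2i+1$ for some integer $i$. Call the ring *resonant* if $\alpha>\beta$ and
$$\kappa=\frac{|\alpha+\beta-2|}{\alpha-\beta}$$
is an odd integer $2\mu+1$ divisible by $K$. In that case either $s=\mu c$ or $B-N=\mu c$. A nonresonant ring with $(\alpha,\beta)\ne(1,1)$ has no return path. There is no resonance if $K$ is even or if $\beta\le1\le\alpha$.

## III. Main Results

*Theorem 1:* Consider the symmetric ring with $K\ge3$ and $\alpha\ge\beta\ge0$, with either short or full inputs. If it is nonresonant and $(\alpha,\beta)\ne(1,1)$, then $d_{\rm sym}$ is as follows.

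| Region | Constraints | $d_{\rm sym}$ |
|---|---|---|
| S | $\beta\ge1$ | $\min\{1,\beta/2\}$ |
| M | $\beta\le1\le\alpha$ | $\min\{\mathcal V(\alpha),\mathcal V(\beta),\mathcal V(2\beta),\mathcal V^*(0),\frac12(\mathcal V(\alpha)+\mathcal V^*(2\beta))\}$ |
| Wa | $\alpha\le\frac12$ | $1-\alpha$ |
| Wb | $\beta\le\frac12\le\alpha\le1$ | $\min\{\mathcal V^*(\alpha),\mathcal V^*(2\alpha),\min_{m\in\mathbb Z}\mathcal V(2m(\alpha-\beta))\}$ |
| Wc | $\beta\ge\frac12,\ 2\alpha-\beta\le1$ | $\min\{\beta,\mathcal V(2\alpha-\beta)\}$ |
| Wd | $\beta\ge\frac12,\ \alpha\le1\le2\alpha-\beta$ | $\min\{\mathcal V^*(\alpha),\mathcal V^*(2\alpha),\frac12(\mathcal V(\alpha)+\mathcal V^*(0))\}$ |

If the ring is resonant, with $\kappa=2\mu+1$, then
$$d_{\rm sym}=\begin{cases}\min\{1,\ \mu\alpha/\kappa\},&\beta>1,\\ \min\{\max(1-\alpha,\beta),\ 1-\alpha+\mu\alpha/\kappa\},&\alpha<1.\end{cases}$$
At $\alpha=\beta=1$, $d_{\rm sym}=\lfloor K/2\rfloor/K$.

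*Remark 2:* Region M contains the whole rectangle of [1]. Inside region "X", $d_{\rm sym}$ equals $1/2$ on every line $\alpha-\beta=1/m$ and is larger between these lines. The last term in row M is needed: at $(8/7,5/7)$ it equals $15/28$, while the other terms are at least $16/28$. Outside M, the number of users can matter. At $(2/3,1/3)$, we have $d_{\rm sym}=1/3$ for $K=3$ and $d_{\rm sym}=1/2$ for every $K\ge4$.

Now consider an arbitrary shift channel. Write $v+h$ for the pipe $h$ levels above pipe $v$. A *profile* is a function $p$ from pipes to $[0,1]$ such that $p(u)\le p(w)$ whenever input $u$ is adjacent to output $w$. It is taken to be zero where there is no pipe. Its values at sender $k$ and receiver $k$ are written $f_k(y)$ and $g_k(l)$.

Let $\mathcal P$ be the set of nonnegative rate tuples for which some profile satisfies the following two conditions. First, for all $k$ and $0\le r\le q$,
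$$R_k\le\sum_{l=1}^r(1-g_k(l))+\sum_{l>r}f_k(l).\tag{2}$$
Second, for each return path $u_0,w_1,u_1,\dots,w_m,u_m,w_{m+1}$ starting at input $(k,r+1)$, and each $r<t\le q$,
$$R_k\le\sum_{l=1}^r(1-g_k(l))+\sum_{l>t}f_k(l)+\delta(t),\qquad \delta(t)=\sum_{i=1}^m\sum_{h=0}^{t-r-1}\big(p(w_i+h)-p(u_i+h)\big).\tag{3}$$

*Theorem 2:* Every shift channel satisfies $\mathcal C\subseteq\mathcal P$. With full inputs, $\mathcal C=\mathcal P$ if the pipe graph (i) has no return path or (ii) is a forest. Equality also holds for the symmetric ring with short inputs if $\alpha+\beta\le2$ and $(\alpha,\beta)\ne(1,1)$.

*Corollary 1:* With full inputs, $\mathcal C=\mathcal P$ for every Wyner ring with $K$ even or $\sum_kN_{k,k+1}\ne\sum_kN_{k,k-1}$, and for every symmetric ring with $(\alpha,\beta)\neq(1,1)$.

Indeed, for even $K$, cross links join senders to receivers of the opposite parity, so (i) holds. For odd $K$, a cycle in the pipe graph must wind around the $2K$ cross links in one direction. Each turn changes the level by the difference of the two sums, so (ii) holds if they differ. Remark 1 covers $\alpha=\beta\ne1$.

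*Remark 3:* Condition (i) allows any number of interferers. It holds whenever the interference graph on the users is bipartite. By parity of levels, it also holds whenever all cross gains are even and all direct gains are odd. We do not determine the capacity region of odd rings that have equal sums and a return path.

## IV. Converse Proof

It suffices to treat full inputs.

### A. The general outer bound

Fix a code of length $n$, and let all signals denote blocks of $n$ uses. Let $Z_k$ be the interference at receiver $k$, and define
$$f_k(y)=\tfrac1nH\big(X_k[y]\mid X_k[>y]\big),\qquad g_k(l)=\tfrac1nH\big(Z_k[l]\mid Z_k[>l]\big).$$
If input $(j,y)$ is adjacent to output $(k,l)$, further conditioning on $X_j[>y]$ and on all other senders shows that $g_k(l)\ge f_j(y)$. Thus we have a profile. By the chain rule,
$$I(X_k;Y_k)=H(Y_k)-H(Z_k)\le n\sum_{l=1}^r(1-g_k(l))+I\big(X_k[>r];Y_k[>r]\big).\tag{4}$$
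The last term is at most $H(X_k[>r])=n\sum_{l>r}f_k(l)$, as needed for (2).

For (3), let $\xi_u$ be the signal on pipes $u,\dots,u+t-r-1$, and let $\zeta_u$ be the signal above them. Using independent copies of $(\xi_u,\zeta_u)$ and $(\xi_{u'},\zeta_{u'})$, set
$$\Delta(u,u')=H(\xi_u+\xi_{u'}\mid\zeta_u,\zeta_{u'})-H(\xi_{u'}\mid\zeta_{u'}).$$
Ruzsa's triangle inequality [15] states that
$$H(U+W)+H(V)\le H(U+V)+H(V+W)$$
for independent random vectors over $\mathbb F_2$. Applying it conditionally on the $\zeta$'s gives $\Delta(u,u'')\le\Delta(u,u')+\Delta(u',u'')$.

Give receiver $k$ the signal $\zeta_{u_m}$ and the inputs of all interferers other than the owner of $u_m$. The last term of (4) is then at most
$$H(\zeta_{u_0})+\Delta(u_0,u_m)\le n\sum_{l>t}f_k(l)+\sum_{i=1}^m\Delta(u_{i-1},u_i).$$
The pipes $u_{i-1}$ and $u_i$ belong to different senders and meet at $w_i$. Conditioning the interference there on both $\zeta$'s and on the remaining senders gives
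$$H(\xi_{u_{i-1}}+\xi_{u_i}\mid\zeta_{u_{i-1}},\zeta_{u_i})\le n\sum_{h=0}^{t-r-1}p(w_i+h).$$
Hence $\sum_i\Delta(u_{i-1},u_i)\le n\delta(t)$. Fano's inequality and compactness of the set of profiles prove $\mathcal C\subseteq\mathcal P$.

### B. The bounds in the table

Let $R=R_{\rm sym}$. By averaging over rotations, all users have the same profile $f,g$. Extend these to step functions, constant on each $(l-1,l]$, and write $f[x,y]=\int_x^yf$. For $l>0$, the slacks
$$\sigma(l)=g(l)-f(l+b),\qquad\tau(l)=g(l)-f(l-a)$$
are nonnegative. Thus, for $y+a>0$,
$$f(y)-f(y+c)\le\sigma(y+a),\qquad f(y+c)-f(y)\le\tau(y+a).\tag{5}$$
By (2) and linear interpolation,
$$R\le C(t):=t-g[0,t]+f[t,\infty],\qquad0\le t\le q.$$

In region S, $C(0)\le N$ and $C(0)+C(B)\le B$. In region Wa, $g[0,s]\ge f[s,N]$, so $C(s)\le s$.

In the other regions $0\le b\le N$. Put $\gamma=2R-N$. The claims are that $\gamma$ is at most
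$$\begin{aligned}
\text{M:}&\quad\min\{a,\ b,\ |N-2b|,\ \|N\|,\ \tfrac12(a+\|N-2b\|)\},\\
\text{Wb:}&\quad\min\{\|b\|,\ \|N-2b\|,\ 2\|N/2\|\},\\
\text{Wc:}&\quad\min\{s-c,\ N-2b\},\\
\text{Wd:}&\quad\min\{\|b\|,\ \|N-2b\|,\ \tfrac12(s+\|N\|)\}.
\end{aligned}\tag{6}$$
We may assume $c>0$ in M, Wb and Wd, since $(\frac12,\frac12)$ is covered by Wa.

Define $E(x)=f[x,N]-g[0,N-x]$ on $[0,N]$. It is 1-Lipschitz, with $E(N)=0$ and $E(b)=-\sigma[0,N-b]\le0$. Adding $C(t)$ and $C(N-t)$ gives
$$\gamma\le E(t)+E(N-t).\tag{7}$$
In particular, $t=b$ gives $\gamma\le|N-2b|$.

For $-a\le x\le b$ and $t\ge0$, we have $f[t+x,t+b]\le g[t+x+a,t+c]$ and $f[t+b,t+x+c]\le g[t,t+x+a]$. Hence $f[t+x,t+x+c]\le g[t,t+c]$. Summing over periods and using $|f-g|\le1$ yields
$$E(x)\le\|N-x\|,\qquad s\le x\le b.\tag{8}$$

*Region M.* From $\gamma\le E(0)$ we get $\gamma\le b$ by the Lipschitz property, $\gamma\le a$ by $\tau\ge0$, and $\gamma\le\|N\|$ by (8). If $a>b$, the last bound in (6) follows from these, because $\|N\|\le\|N-2b\|+a-b$.

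Let $a\le b$, and write $N-2b=mc+\eta$ with $|\eta|=\|N-2b\|$. We may assume $|\eta|<a$, which forces $m\ge0$ and $mc\le N-b$. Adding (7) at $t=0$ and $t=b$,
$$\begin{aligned}2\gamma&\le2E(b)+(f-g)[0,b]+(f-g)[N-b,N]\\
&\le2E(b)+f[b-a,b]+a-f[N-b-a,N-b]\\
&\le2E(b)+a+|\eta|+f[b-a,b]-f[b-a+mc,b+mc],\end{aligned}$$
where the second line uses $g(l)\ge f(l-a)$. By (5), the final difference is at most $\sigma[0,mc]\le-E(b)$. Therefore $2\gamma\le a+|\eta|$.

*Regions Wb, Wc and Wd.* Here $a=-s$, $b=s+c$ and $N\ge2s$. At $t=s$, (7) reads
$$\gamma\le f[N-s,N]-f[s,2s]-\tau[0,s]-\tau[0,N-s].\tag{9}$$
We use the following consequence of (5). Suppose we form pairs $y\equiv y'\pmod c$ with $s<y\le y'\le x+b$, at most one per residue class. Then the integral of $(f(y')-f(y))^+$ over these pairs is at most $\tau[0,x]$. Also, if two intervals of length $L$ and offset $x$ are paired as far as possible within each class, the unpaired part of each has measure $\min(\|L\|,\|x\|)$.

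In Wc, $s\ge c$. Pairing $(N-c,N]$ with $(s,s+c]$ gives $\gamma\le s-c$.

In Wb, rewrite the first two terms of (9) as $f[2s,N]-f[s,N-s]$. These intervals have length $N-2s\le2c$. Pair their points in increasing order within each class. The first pairs contribute at most $\tau[0,s]$, and the second pairs at most $\tau[0,N-s]$. Thus
$$\gamma\le\min(\|s\|,\|N-2s\|)=\min(\|b\|,\|N-2b\|).\tag{10}$$
Moreover, (7) and (8) at $N/2$ give $\gamma\le2\|N/2\|$.

In Wd, $s\le c$, so pairing $(N-s,N]$ with $(s,2s]$ gives (10) again. At $t=c$, (7) gives
$$\gamma\le f[N-c+s,N]+f[N-c,N]-f[s,c]-f[s,s+c]-\tau[0,N-c].$$
On $\mathbb R/c\mathbb Z$, let $F$ and $G$ be the values of $f$ at the representatives in $(N-c,N]$ and $(s,s+c]$. Let $I,I',J$ be the images of $(N-s,N]$, $(N,N+s]$, $(0,s]$. Adding (9) and using $\int(F-G)^+\le\tau[0,N-b]$, we obtain
$$2\gamma\le\int\Big[(2+1_I-1_{I'})F-(2-1_J)G-2(F-G)^+\Big]\le|I|+|J\setminus I'|\le s+\|N\|.$$

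### C. Resonant rings

Suppose $B-N=\mu c$. There is a return path with $u_i=(j+2i,1-ic)$, $0\le i\le\mu$. Inequality (3) with $r=0$, $t=N$ gives $R\le\mu\tau[0,A]$. Also
$$2R\le C(0)+C(A)\le A-\tau[0,A].$$
Hence $R\le\mu A/\kappa$, and trivially $R\le N$. The same argument applies at $\alpha=\beta=1$ for $K=2\mu+1$. For even $K$ at that point, use the bound of region S.

Suppose $s=\mu c$. If $2s\ge N$, the bound of Wa suffices. Otherwise $u_i=(j-2i,s+1+ic)$, $0\le i\le\mu$, defines a return path, and
$$R\le s-g[0,s]+f[t,N]+\sum_{i=0}^{\mu-1}\sigma[ic,ic+t-s].$$
At $t=b$, the sum is $\sigma[0,s]=g[0,s]-f[b,b+s]$. Therefore $R\le s+(N-b-s)^+=\max(s,B)$.

At $t=N$, we get $R\le s+\mu\sigma[0,N]$. Since $g[0,s]\ge f[s,b]$, we also have
$$2R\le C(s)+C(N)\le N+s-\sigma[0,N].$$
Eliminating $\sigma[0,N]$ gives $R\le s+\mu A/\kappa$.

## V. Achievability Proof

We construct independent input distributions on blocks. An outer code that treats interference as noise then achieves the normalized mutual informations.

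### A. A packing lemma

An *atom* is a set $S$ of input pipes at positive levels. At receiver $k$, it has a *desired occurrence* at level $l$ if input $(k,l)$ lies in $S$. It has an *interfering occurrence* at level $l$ if output $(k,l)$ is adjacent to $S$. We require that no level of any receiver carry both.

A shift $0\le h<q$ is *admissible* for $S$ if no $u-h$ with $u\in S$ is a pipe fixed to zero. An occurrence at level $l$ can *reach* the levels $l-h\ge1$ with $h$ admissible.

*Lemma 1:* Give each atom a weight $\lambda_S\ge0$. Suppose that, at each receiver, a mass $\lambda_S$ for every occurrence of every $S$ can be distributed over the levels that occurrence reaches, with total load at most 1 per level. Then the rates $R_k=\sum_S\lambda_S\,|\{y:(k,y)\in S\}|$ are achievable.

*Proof:* Take $\lfloor n\lambda_S\rfloor$ copies of each atom. For each copy $i$ and admissible $h$, draw an independent uniform $v_{i,h}\in\mathbb F_2^n$. Each pipe $u$ of copy $i$ has its own uniform data bit $x_{i,u}$. Its sender adds $x_{i,u}v_{i,h}$ to pipe $u-h$, if that pipe exists. A given receiver sees
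$$Y[l]=\sum_{i,h}\pi_i[l+h]\,v_{i,h},$$
where $\pi_i$ is supported on the occurrences of copy $i$. Its entries are data bits at desired occurrences and sums of data bits at interfering ones.

We bound the kernel of $(\pi_i)\mapsto Y$. Group the tuples $(\pi_i)$ by the spaces $P_S=\operatorname{span}\{\pi_i:i\text{ is a copy of }S\}$. The number of groups is bounded independently of $n$, and a group has at most $2^{n\sum_S\lambda_S\dim P_S}$ members.

Each member lies in the kernel with probability $2^{-n\dim W}$, where $W$ is spanned by the admissible downshifts of the $P_S$, truncated to positive levels. The nonzero vectors of $P_S$ have exactly $\dim P_S$ distinct highest nonzero levels. Every level reached from one of these is the highest nonzero level of a vector in $W$. The hypothesis therefore gives $\dim W\ge\sum_S\lambda_S\dim P_S$.

Thus the expected kernel size is $O(1)$, and some choice of the $v_{i,h}$ makes it $O(1)$ at all receivers. Each receiver then determines its data up to $O(1)$ bits. ∎

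### B. Channels without return paths

Take a rate tuple in $\mathcal P$ and its profile. Keep only the highest $R_k$ units of mass of $f_k$. These lie at positive levels, by (2) with $r=0$. For the reduced profile, (2) implies
$$\sum_{l=1}^r(f_k(l)+g_k(l))\le r\quad\text{for all }r.\tag{11}$$

For each component of the pipe graph and each $\theta\in(0,1)$, take the set of its inputs with $p(u)>\theta$, with weight $d\theta$. These finitely many sets are atoms, because there is no return path. At level $l$, the desired mass is $f_k(l)$ and the interfering mass is at most $g_k(l)$. By (11), every excess over 1 can be moved down to levels with spare room. Lemma 1 proves Theorem 2(i).

This also works with short inputs in region M when $a\le b$. Desired and interfering mass are each at most 1, so an excess can be taken from either kind, in any proportion. The input levels of an atom are congruent modulo $c$, and hidden pipes have residues in $(b,c]$. A desired occurrence therefore reaches every lower level with residue in $(0,b]$. An interfering one reaches every lower level with residue in $(a,c]$. Since $a\le b$, each target level accepts at least one kind.

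For $\alpha\le1$ there are no hidden pipes. The last assertion of Theorem 2 thus follows once (ii) is proved.

### C. Channels whose pipe graph is a forest

By convexity, it suffices to treat rational profiles. Let $n\to\infty$ through values for which all $np(v)$ are integers. Put
$$E_v=\bigoplus_{h\ge0}\mathbb F_2^{\,np(v+h)},$$
and let $z:E_v\to E_{v+1}$ delete the lowest block. The *height* of a nonzero vector is the index of its highest nonzero block. For adjacent input $u$ and output $w$, the profile gives a blockwise inclusion $E_u\subseteq E_w$.

*Random embeddings.* Free groups are residually finite. We can therefore choose a finite group $\Omega$, with an element $\omega_e$ for each cross link $e$, such that no nonempty reduced word of length at most the number of pipes equals the identity.

For each cross link $e$ into receiver $k$ and each $\omega\in\Omega$, draw an independent uniform height-preserving automorphism $\Theta_{e,\omega}$ of the space of output $(k,1)$. It induces automorphisms at all higher outputs of that receiver. Let $\bar E_v=E_v^\Omega$. For an edge $uw$ belonging to link $e$, define the injection $\iota:\bar E_u\to\bar E_w$ that sends summand $\omega$ to summand $\omega\omega_e$ by inclusion followed by $\Theta_{e,\omega}$.

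Let $M$ be the quotient of $\bigoplus_v\bar E_v$ by all relations $x=\iota x$. The map $z$ commutes with each $\iota$, so it acts on $M$. Since the graph is a forest and the $\iota$ are injective, a nontrivial sum of relations has a nonzero component at each leaf of the set of edges it uses. Hence every $\bar E_v$ embeds in $M$. Also, $\bar E_u\cap\bar E_w$ consists of the vectors that can be carried along the path from $u$ to $w$ by the maps $\iota^{\pm1}$. It is zero if there is no path.

Consider a return path from $u$ to $w$ at level $r+1$, and a vector of height $t-r-1$ in one summand of $\bar E_u$. Consecutive edges belong to different links, so the choice of $\Omega$ ensures that the vector never meets the same $\Theta_{e,\omega}$ twice. Each $\Theta^{-1}$ sends it to a uniform vector of the same height. It therefore passes from $w_i$ to $u_i$ with conditional probability at most
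$$2^{-n\sum_{h=0}^{t-r-1}(p(w_i+h)-p(u_i+h))},$$
and it passes the whole path with probability at most $2^{-n\delta(t)}$.

Count vectors by height, separately in each summand, and apply Markov's inequality. With $n'=n|\Omega|$, some choice of the automorphisms gives, for all return paths,
$$\dim(\bar E_u\cap\bar E_w)\le n'\max_{t\ge r}\Big(\sum_{r<l\le t}f_k(l)-\delta(t)\Big)+O(1),\tag{12}$$
where $\delta(r)=0$.

*Transmission.* Draw a uniform linear map $\Lambda:M\to\mathbb F_2^{n'}$. A sender with lowest pipe $v$ picks a uniform $x\in\bar E_v$ and sends $\Lambda z^hx$ on pipe $v+h$.

Let $D,T\subseteq M$ be the spaces of input and output $(k,1)$. Receiver $k$ sees $\Phi(d+d')$, where $d$ is uniform on $D$, the interference $d'$ lies in $T$, and $\Phi(y)=(\Lambda z^{l-1}y)_{l=1}^q$. Reducing the output modulo $\Phi(T)$ shows that
$$I(X_k;Y_k)\ge\dim\Phi(D+T)-\dim T.$$

If $z^ry=0\ne z^{r-1}y$, then $y,\dots,z^{r-1}y$ are linearly independent, so $\Pr\{\Phi(y)=0\}=2^{-n'r}$. Counting the kernel and applying Jensen's inequality,
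$$\mathbb E\dim\Phi(D+T)\ge\min_{0\le r\le q}\big(n'r+\dim z^r(D+T)\big)-\log_2(q+1).$$
Finally, $z^r(D+T)=\bar E_u+\bar E_w$, where $u,w$ are input and output $(k,r+1)$. By (12), $\mathbb E\,I(X_k;Y_k)/n'$ is at least the smallest right-hand side of (2) and (3), less $o(1)$. Time sharing over $\Lambda$ completes the proof of Theorem 2.

### D. Optimal profiles for regions M, Wb, Wc and Wd

From now on, $\gamma$ denotes the value in (6). Suppose $\Psi$ is 1-Lipschitz on $[-c,A]$, with $\Psi(0)=\Psi(B)=0$ and $\Psi'(u+c)\ge\Psi'(u)$ almost everywhere. Set $f=1$ on $(0,s]$ and
$$f(y)=\tfrac12(1+\Psi'(y-b))\ \text{ on }(s,N],\qquad g(l)=\tfrac12(1+\Psi'(l))\ \text{ on }(0,A],$$
with zeros elsewhere. Averaging over unit intervals gives a profile and leaves $C$ unchanged at integers.

Since $C'=1-f-g$, the minimum of $C$ is attained in $[s,N-s]$. There $2C(t)-N=-\Psi(t-b)-\Psi(t)$. By Section V-B, it suffices to arrange that
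$$\Psi(t-b)+\Psi(t)\le-\gamma,\qquad s\le t\le N-s.\tag{13}$$
The one exception, region M with short inputs and $a>b$, is treated in Section V-E.

In Wc, take $\Psi(u)=|u-B/2|-B/2$. The left side of (13) is convex and equals $-\min(s-c,N-2b)$ at both endpoints.

In M, Wb and Wd, call the points of $c\mathbb Z\cup(B+c\mathbb Z)$ *peaks*, and give each a height $H_p$. Between consecutive peaks $p<p'$, set
$$\Psi(u)=\max\{H_p-(u-p),\ H_{p'}-(p'-u)\}.$$
For suitable peaks $p\le B$ and $p'\ge0$, the left side of (13) is then
$$H_p+H_{p'}-|t-b-p|-|t-p'|\ \le\ H_p+H_{p'}-|p'-p-b|.\tag{14}$$
According to the residue classes of $p$ and $p'$, the last distance is at least $\|b\|$, $\|N-2b\|$ or $\|N\|$. By (6), it is at least $\gamma$ except for one type of pair, where it is at least $\nu$:

- In M, the exceptional type is $p\in c\mathbb Z$, $p'\in B+c\mathbb Z$, and $\nu=\|N-2b\|$.
- In Wb and Wd, it is $p\in B+c\mathbb Z$, $p'\in c\mathbb Z$, and $\nu=\|N\|$.

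*Case 1: $\nu\ge\gamma$.* Take all heights zero.

*Case 2: region Wb with $B\le s$.* Again take all heights zero. For an exceptional pair $p=B-j'c$, $p'=jc$, we need $|t-jc|+|N-t-j'c|\ge\gamma$. If $j=j'$, this sum is at least $2\|N/2\|$. Otherwise let $i=\min(j,j')$. If $ic\le s$, the sum is at least $s-ic\ge\|s\|$. If $ic>s$, it is at least $(2i+1)c-N=2(ic-s)+s-B\ge\|s\|$.

*Case 3: all other parameters.* Put $\varepsilon=\gamma-\nu>0$. Since $\nu=\|B\mp b\|$ and $\gamma\le\|b\|$, we have $\varepsilon\le\|B\|$. We claim that
$$B>c,\qquad\text{and in Wb and Wd,}\quad\min(s,B-s)\ge\gamma+\varepsilon.\tag{15}$$

In M, $|B-b-jc|<\gamma$ for some $j$. The bounds $\gamma\le|N-2b|$ and $\gamma\le a$ exclude $j\le0$. Hence $B>b+c-\gamma\ge c$.

In Wd, $B-s\ge c\ge s\ge2\gamma-\nu=\gamma+\varepsilon$.

In Wb, write $\nu=|N-jc|$. Then $j$ is odd because $\nu<2\|N/2\|$, and $j\ge3$ because $N>2s+c$. The positive number $B-s=(N-jc)+((j-1)c-2s)$ is thus at least $2\|s\|-\nu\ge\gamma+\varepsilon$. If $s\ge c$, the rest of (15) follows from $c\ge2\gamma$. If $s<c$, then
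$$2\gamma\le(c-s)+(2b-N)=s+3c-N\le s+\nu,$$
and $B\ge2c-s-\nu>c$. This proves (15).

Write $B=mc+e$, where $m\ge1$ and $\varepsilon\le e<c$. Choose the heights
$$H_p=\begin{cases}\varepsilon,&p=-c\text{ or }A,\\0,&p=e-c,\ 0,\ B\text{ or }(m+1)c,\\-\varepsilon,&0<p<B.\end{cases}$$
Across $[jc,jc+e]$, the height changes by $-\varepsilon$ for $j\le0$, by $0$ for $0<j<m$, and by $\varepsilon$ for $j\ge m$. It does not change across the other pieces. Each piece has slope $-1$ followed by slope $+1$, so $\Psi'(u+c)\ge\Psi'(u)$. Also $\Psi(B-u)=\Psi(u)$.

If $p=-c$ in (14), the Lipschitz property bounds the left side of (13) by $\varepsilon+\Psi(s)-(s+a)$. In M this is $\varepsilon-a\le-\gamma$. In Wb and Wd, $s+a=0$. There $\Psi(s)\le-\gamma-\varepsilon$, by (15) and because every lowered peak is at distance at least $\min(\|b\|,\|N-2b\|)\ge\gamma$ from $s$. The case $p'=A$ is symmetric.

Otherwise both heights are nonpositive, and (14) gives (13) unless the pair is exceptional and both heights are zero. In M, that pair is $(0,B)$, with distance $|N-2b|\ge\gamma$. In Wb and Wd, either $p'-p\le c$ and the distance is at least $s\ge\gamma$, or $(p,p')=(e-c,(m+1)c)$. In the latter case,
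$$p'-p-b=2(m+1)c-N=N-2b+2(c-e).$$
Its absolute value is at least $2\|N/2\|$ in Wb and at least $N-2b$ in Wd. This proves (13).

### E. Region M with short inputs and $a>b$

A *chain* of length $L$ is an atom $\{(j-2i,y+ic):0\le i<L\}$. We always use all $K$ rotations with the same weight. A *top chain* ends at level $N$. Using shifts that keep it at positive levels, its desired occurrences $D_0,\dots,D_{L-1}$ and interfering occurrences $I_0,\dots,I_L$ reach the positive levels in
$$D_i:\ (ic,\ N-(L-1-i)c],\qquad I_i:\ (ic-b,\ N-b-(L-1-i)c].$$

First let $N=mc+r$ with $m\ge1$ and $0\le r<c$. Put
$$r'=\min(r,b),\qquad x=(r-a)^+,\qquad\rho=\min(r,a)-r',\qquad\lambda=c/2-r'.$$
Then $\gamma_0:=r'-x=\min(b,\|N\|)\ge\gamma$ and $\rho\le a-b\le2\lambda$. Call level $ic+y$, with $0<y\le c$, *position $y$ of period $i$*. Apply Lemma 1 to the following packing.

1. For each integer $y\in(x,r']$, take the chain of length $m+1$ starting at $y$, with weight 1 and no shift. These fill positions $(x,r']$ and $(a+x,a+r']$ of periods $0,\dots,m$.
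2. Give weight $x$ to top chains of length $m+1$. For $i\le m$, send $I_i$ to positions $(0,x]$ and $D_i$ to positions $(a,a+x]$ of period $i$.
3. Give weight $\lambda$ to top chains of length $m$. Each period $i<m$ has $2\lambda$ positions left. Send $I_i$ to their lower half, which lies in $(0,a]$, and $D_i$ to the rest.
4. Exactly $\rho$ levels in $(mc,N]$ remain. Give weight $\rho/2$ to top chains of length 1. Fill these levels with their $D_0$ and with mass $\rho/2$ of $D_{m-1}$ from step 3. Their $I_0$ takes the vacated room, which it reaches because $\rho>0$ implies $r>b$.

The highest interfering occurrences from steps 2–4 reach all of $(N,A]$, where $a-\gamma_0$ levels are free. Their total mass is $(c+\rho)/2-\gamma_0\le a-\gamma_0$, so they fit. The rate is
$$r'(m+1)+\lambda m+\rho/2=(N+\gamma_0)/2.$$

Now let $N<c$. If $N\le2b$, uncoded bits on $(0,b]$ are received without interference, and $b\ge(N+\gamma)/2$.

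If $N>2b$, use unshifted singletons of weight 1 on $(b-\gamma,b]$. Here $\gamma$ is an integer, since the last term of (6) is redundant for $a>b$. Their interference lies above $N$ because $\gamma\le c-N$. Add top chains of length 1 with weight $(N-\gamma)/2$. Their $I_0$ fits in the rest of $(0,N-b]$ because $\gamma\le N-2b$, and their $D_0$ fills the rest of $(0,N]$. Their $I_1$ fits above $N$, because $\min(a,N)-\gamma\ge(N-\gamma)/2$. The rate is $(N+\gamma)/2$.

### F. The remaining cases

The *top-$\ell$ sets* are the intersections of the components of the pipe graph with the input levels $(N-\ell,N]$. For them, every shift $h\le N-\ell$ is admissible, even with short inputs. Together they have at most one occurrence of each kind per level.

*Region S, nonresonant.* Interleaving two channel uses doubles all gains [1, Remark 3], so we may assume that $\ell=\min(N,B/2)$ is an integer. Give the top-$\ell$ sets weight 1. Move the desired occurrences to $(0,\ell]$. The interfering occurrences stay at levels above $B-\ell\ge\ell$. The rate is $\ell$.

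*Resonance with $\beta>1$.* Let $\ell=B-N=\mu c$. If $\ell\ge N$, uncoded transmission has rate $N$. Otherwise the top-$\ell$ sets have desired occurrences in $(N-\ell,N]$ and interfering ones in $(N,A]$, so they are atoms. Give them weight $A/(\kappa c)$. Distribute the mass by the increasing affine map from $(N-\ell,A]$, which has length $\kappa c$, onto $(0,A]$. All displacements lie in $[0,N-\ell]$, and the rate is $\mu A/\kappa$.

*Region Wa, and resonance with $\alpha<1$.* If $B\le2s$, send uncoded bits on $(0,s]$ and on the top $(B-s)^+$ levels. The interference lies in $(s,N-s]$ and misses these bits, so the rate is $\max(s,B)$. This covers Wa.

If $B>2s$ and $s=\mu c$, use singletons of weight 1 on $(0,s]$. The top-$s$ sets have desired occurrences in $(N-s,N]$ and interfering ones in $(B-s,N-s]$, so they are atoms. Give them weight $A/(\kappa c)$, and stretch $(B-s,N]$ onto $(s,N]$. The rate is $s+\mu A/\kappa$.

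*The point $\alpha=\beta=1$.* Time sharing among the rotations of a set of $\lfloor K/2\rfloor$ nonadjacent users achieves $d_{\rm sym}=\lfloor K/2\rfloor/K$. This completes the proof of Theorem 1. ∎
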